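# Asymptotic Optimality of a Modified Extended Kalman Filter for Nonlinear Systems with a Hierarchy of Slow Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Some coordinates of a diffusion are observed in white noise of small intensity $\varepsilon$. The others may be visible only through their effect on noise covariances, and the extended Kalman filter may then learn nothing about them. We show that the term with which Ljung corrected this filter for parameter estimation, applied once for each level of such dependence, gives a finite-dimensional filter that is asymptotically optimal among all filters. The diffusion is assumed smooth and elliptic, with each level of coordinates locally determined by the covariance matrix of the preceding levels. While the estimate stays in a compact set, the conditional distribution is then asymptotically Gaussian and centered at the estimate. The error at level $k$ is of order $\varepsilon^{1/2^k}$, and its covariance is given by an explicit chain of Riccati equations. An accurate initial estimate is required. Under an additional global injectivity condition, a start-up procedure supplies one.

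## I. INTRODUCTION

The conditional distribution in a nonlinear filtering problem can seldom be computed by finitely many recursions, and the extended Kalman filter (EKF) is the usual substitute. Consider the system

$$dX=b(X)\,dt+\sigma(X)\,dW,\qquad dY=X^1dt+\varepsilon\,dB, \tag{1.1}$$

where $X^1$ is a subvector of $X$. With $a=\sigma\sigma^T$, the EKF reads

$$\begin{aligned}d\hat X&=b(\hat X)\,dt+\varepsilon^{-2}P_{\cdot1}(dY-\hat X^1dt),\\ \dot P&=b'(\hat X)P+Pb'(\hat X)^T+a(\hat X)-\varepsilon^{-2}P_{\cdot1}P_{1\cdot}.\end{aligned}\tag{1.2}$$

Ljung [1] analyzed the discrete-time EKF when part of the state is a constant parameter of a linear system. He traced its divergence to one omission: the filter ignores the dependence of the Kalman gain on the parameter. His remedy was to add the derivative of the gain, multiplied by the innovation, to the coupling between parameter and state. He also suggested that the analysis should carry over to nonlinear filtering problems in which some modes are much slower than others.

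For small $\varepsilon$, (1.1) is such a problem. The error in $X^1$ has time constant $\varepsilon$. On that scale the other coordinates are nearly constant parameters, and to leading order they act only through the Kalman gain. Once they are being tracked, their own covariances depend on further coordinates, which are slower still, and the situation repeats.

When the whole state is observed, the small-noise problem is well understood and the EKF is efficient [2]–[4]. The closest earlier work on the present case is that of Picard [5]. He constructed a finite-dimensional adaptive filter with two time scales, which estimates both the observed function and its quadratic variation. The question of when the optimal error tends to zero is studied in [6]. The information about a volatility parameter in noisy observations was computed in [7], [8], and the slower rates for parameters of a hidden volatility process appear in [9]. Optimal tracking gains within given classes of algorithms are treated in [10], [11]. Recent efficiency results concern constant unknown parameters [12] and linear systems in non-Gaussian noise [13]. Cascades of volatilities are used as models of learning in [14]. We know of no earlier result that identifies the conditional distribution, or the exact optimal errors, for a general hierarchy.

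This paper does so for any finite number of levels, under the assumptions of Section II. Correlated noises and feedback from fast to slow modes are allowed. The optimal errors are of orders $\varepsilon^{1/2},\varepsilon^{1/4},\varepsilon^{1/8},\dots$, and Ljung's modification, applied level by level, attains all of them with the exact constants. The proof compares the filter directly with the true conditional density, so no separate Cramér–Rao bound is needed.

## II. THE SYSTEM

### A. Assumptions

The state is divided into $K$ *levels*, $x=(x^1,\dots,x^K)$, with $x^k\in\mathbb R^{n_k}$ and $n=\sum n_k$. The indices $\le k$, $<k$ and $>k$ collect the corresponding levels. Thus $a_{\le k}$ is a leading principal submatrix of $a$. For $v\in\mathbb R^{n_{k+1}}$, $\partial_v$ is the derivative with respect to $x^{k+1}$ in the direction $v$. Put

$$\lambda=\log(1/\varepsilon),\qquad \varepsilon_k=\varepsilon^{2^{1-k}},\qquad h_k=\sqrt{\varepsilon_k}=\varepsilon_{k+1}. \tag{2.1}$$

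A quantity is *negligible* if it is $O(\varepsilon^m)$ for every $m$, and an event is negligible if its probability is. The letters $C,c,\alpha$ denote positive constants that do not depend on $\varepsilon$ and may change between occurrences.

**A1.** The functions $b,\sigma$ are smooth and globally Lipschitz. The standard Wiener processes $W,B$ are independent of each other and of $(X_0,\mathcal Y_0)$, where $\mathcal Y_0$ is the prior information. The moment $E|X_0|^4$ is bounded in $\varepsilon$.

**A2.** On an open set $D$, $a$ is positive definite. For $k<K$, the matrix $a_{\le k}$ is a function of $x^{\le k+1}$ only, and $\partial_va_{\le k}\ne0$ for every $v\neq0$.

Fix a compact set $D_0\subset D$ and a horizon $T$. Let $\mathcal Y_t$ be generated by $\mathcal Y_0$ and the observations up to time $t$.

**A3.** There is a $\mathcal Y_0$-measurable $\hat x\in D_0$ such that, outside a negligible event, $|X_0^k-\hat x^k|\le\lambda h_k$ for all $k$.

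A known initial state in $D_0$ satisfies A3. Larger initial uncertainty is treated in Section VI.

*Remark:* A2 is a local normal form. Given an elliptic diffusion and an observation function of full rank, take the components of that function as level 1. Given levels $\le k$, form $\nabla f^Ta\nabla g$ for all chosen functions $f,g$. As level $k+1$, take a maximal subset of these that is functionally independent together with the earlier levels. Suppose that the ranks are locally constant and that the construction ends with $n$ functions. By the constant rank theorem, these are local coordinates in which A2 holds. With one output and no dependences among the functions formed, the first levels together contain $1,2,4,11,\dots$ coordinates.

### B. The Limiting Covariances

Define the regression coefficients and residual covariances

$$\beta_k=a_{k,<k}\,a_{<k}^{-1},\qquad Q_k=a_{kk}-\beta_ka_{<k,k}.$$

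Terms containing $\beta_1$ are absent. Let $\Lambda(x)$ be the matrix with $k$th block row $(-\beta_k,I,0)$. Then $\Lambda a\Lambda^T=\operatorname{diag}(Q_k)$.

Starting from $J_1=I$, define positive definite matrices $\bar P_k(x)$ and $J_{k+1}(x)$ by

$$\bar P_kJ_k\bar P_k=Q_k, \tag{2.2}$$

$$v^TJ_{k+1}v=\tfrac12\operatorname{tr}\big(\bar P_k^{-1}S_k[v]\big),\qquad S_k[v]=\partial_v\beta_k\,a_{<k}\,\partial_v\beta_k^T+\partial_v\bar P_k\,J_k\,\partial_v\bar P_k. \tag{2.3}$$

By induction, $J_k$ depends only on $x^{\le k}$, as does $a_{<k}$. Hence $S_k[v]=0$ forces $\partial_v\beta_k=0$ and $\partial_vQ_k=0$, that is, $\partial_va_{\le k}=0$. So $J_{k+1}>0$ by A2. Write $\bar P=\operatorname{diag}(\bar P_k)$.

Equation (2.2) is the stationary Riccati equation for tracking level $k$ with information rate $J_k/\varepsilon_k^2$. Equation (2.3) gives the information about the next level that is contained in the innovations of this tracking filter.

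## III. THE ALGORITHM

### A. The Ordinary Filter

Suppose that $b=0$ and that $a$ and $P(0)$ are block diagonal. Then the solution $P$ of (1.2) stays block diagonal, and $\hat X^2,\dots,\hat X^K$ never move. Their mean square errors therefore do not tend to zero with $\varepsilon$, even when $X_0$ is known. Replacing $a(\hat X)$ by an average of $a$ over a Gaussian distribution or over sigma points does not change this.

### B. The Modified Filter

The filter state $Z$ consists of the estimate $\hat X$, symmetric matrices $p_k$, and, for $k<K$, matrices $\Psi_k\in\mathbb R^{n_k\times n_{k+1}}$ and linear maps $v\mapsto\Pi_k[v]$ into the symmetric matrices. Put

$$\Theta_1=I,\qquad \Theta_{k+1}=\Theta_k\Psi_k,\qquad G_k=\beta_kG_{<k}+p_k\Theta_k^T .$$

The $G_k$ are the block rows of the gain $G$. With all system functions evaluated at $\hat X$, the algorithm is

$$d\nu=\varepsilon^{-1}(dY-\hat X^1dt),\qquad d\hat X=b\,dt+G\,d\nu, \tag{3.1}$$

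$$\varepsilon_k\dot p_k=Q_k-p_k\Theta_k^T\Theta_kp_k, \tag{3.2}$$

$$\varepsilon_k\dot\Pi_k[v]=\partial_vQ_k-\Pi_k[v]\Theta_k^T\Theta_kp_k-p_k\Theta_k^T\Theta_k\Pi_k[v], \tag{3.3}$$

$$d\Psi_kv=-\varepsilon_k^{-1}p_k\Theta_k^T\Theta_k\Psi_kv\,dt+h_k^{-1}N_k[v]\,d\nu, \tag{3.4}$$

where

$$N_k[v]=\partial_v\beta_k\,G_{<k}+\Pi_k[v]\Theta_k^T. \tag{3.5}$$

It is started at $t_0=\varepsilon^2$ with $\hat X=\hat x$, $p_k=\bar P_k(\hat x)$, $\Pi_k[v]=\partial_v\bar P_k(\hat x)$ and $\Psi_k=0$.

Here $\varepsilon_kp_k$ is the Kalman covariance of level $k$ when the next level is regarded as a known parameter. Equation (3.3) is its sensitivity equation, as in [1, (7.8)]. The matrix $h_k\Psi_k$ is the sensitivity of the level-$k$ estimate to that parameter. Finally, $N_k$ is the derivative of the gain $G_k$, so $N_k\,d\nu$ is Ljung's term [1, (9.1)]. It is the only input to (3.4).

Let $R=\lambda^3$. Let $\mathcal Z$ be the set of filter states with

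$$\hat X\in D_0,\qquad |\Psi_k|\le R,\qquad |p_k-\bar P_k(\hat X)|+|\Pi_k-\partial\bar P_k(\hat X)|\le\rho,$$

where $\rho$ is a small constant that keeps the $p_k$ uniformly positive definite. Let $\tau$ be the exit time of $Z$ from $\mathcal Z$. It is a stopping time of the observations. We shall see that, outside a negligible event, only the condition $\hat X\in D_0$ can fail before time $T$.

## IV. THE METHOD OF ANALYSIS—AN ASSOCIATED GAUSSIAN DENSITY

The analysis uses error coordinates in which the standard Gaussian density almost solves the exact filtering equation. For $Z\in\mathcal Z$ and $x$ near $\hat X$, put

$$\eta=\Lambda(x)(x-\hat X),\quad s_k=(p_k+\Pi_k[\eta_{k+1}])^{1/2},\quad \xi_k=s_k^{-1}(\eta_k/h_k-\Psi_k\eta_{k+1}), \tag{4.1}$$

where terms containing $\eta_{K+1}$ are absent. For small $\varepsilon$, this can be solved for $x$ on the cube $\mathcal C=\{|\xi|_\infty\le R+1\}$. We write $\xi_t$ for the coordinates of $X_t$, and $\partial_j$ for differentiation with respect to $\xi_j$.

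Let $\mathcal O$ be the class of smooth functions on $\mathcal Z\times\mathcal C$ such that the function and each of its $\xi$-derivatives is bounded by some $\lambda^C$. Let $\mathcal O_k$ consist of those $u\in\mathcal O$ for which $\partial_ju\in(h_j/h_k)\mathcal O$ whenever $j<k$.

**Lemma 4.1:** The coordinates satisfy

$$h_k^{-1}(x^k-\hat X^k)-p_k^{1/2}\xi_k\in h_K\mathcal O. \tag{4.2}$$

Until $(Z,\xi)$ leaves $\mathcal Z\times\mathcal C$,

$$d\xi=F\,dt+\Sigma\,dW'+\Gamma\,d\nu,\qquad d\nu=H\,dt+dB, \tag{4.3}$$

where $W'$ is a Wiener process independent of $B$, and

$$\begin{gathered}\Sigma=\operatorname{diag}(\Sigma_k^\circ)+\tilde\Sigma,\qquad \Gamma_k=\Gamma_k^\circ+\tilde\Gamma_k,\qquad H=\sum_kH_k,\qquad H_k=-\Gamma_k^{\circ T}\xi_k,\\ F_k=-\Gamma_k^\circ\sum_{j>k}H_j-\Big[\tfrac12\big(\Sigma_k^\circ\Sigma_k^{\circ T}-\Gamma_k^\circ\Gamma_k^{\circ T}\big)+A_k\Big]\xi_k+\tilde F_k.\end{gathered}\tag{4.4}$$

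The matrices $\Sigma_k^\circ,\Gamma_k^\circ\in h_k^{-1}\mathcal O$ and $A_k=-A_k^T\in\varepsilon_k^{-1}\mathcal O$ depend only on $Z$ and $\xi_{>k}$. Moreover,

$$\Sigma_k^\circ\Sigma_k^{\circ T}\ge c\,\varepsilon_k^{-1}I,\qquad \tilde\Sigma\in\mathcal O,\qquad \tilde\Gamma_k\in\mathcal O_k,\qquad \tilde F_k\in h_k^{-1}\mathcal O .$$

*Proof:* See Appendix I.

We extend (4.3) to all of $\mathbb R^n$. Let $\omega(\xi)$ apply to each coordinate a smooth, odd, nondecreasing function with slope at most one. This function is the identity on $[-R,R]$, is constant on each side of $[-R-1,R+1]$, and has derivatives bounded independently of $\varepsilon$. Let $\varphi$ be the probability density with $\nabla\log\varphi=-\omega$. Its total variation distance from $N(0,I)$ is negligible.

The *auxiliary system* $(\xi^*,\nu^*,Z^*)$ is (4.3) with every coefficient, including the explicit factors $\xi_k$ in (4.4), evaluated at $(Z^*,\omega(\xi^*))$. Here $Z^*$ solves the filter equations driven by $\nu^*$, and is frozen at its exit time $\tau^*$ from $\mathcal Z$. The observations $\mathcal Y_t^*$ of this system consist of $\mathcal Y_{t_0}$ and $\nu^*$.

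**Lemma 4.2:** There is an initial value $\xi_{t_0}^*$, equal to $\xi_{t_0}$ outside a negligible event, whose conditional density given $\mathcal Y_{t_0}$ is at most $e^{C\lambda^2}\varphi$.

Let $f_t\varphi$ be the conditional density of $\xi_t^*$ given $\mathcal Y_t^*$. Let $\|\cdot\|$ be the norm of $L^2(\varphi)$. The following is the basic estimate.

**Lemma 4.3:**

1) $E\|f_t\|\le e^{C\lambda^2}$ for all $t\ge t_0$, and $E\|f_t-1\|\le\lambda^Ch_K$ for $t\ge\lambda^4\varepsilon_K$.

2) Let $u$ be $\mathcal Y^*$-predictable, let $q>0$, and let $t_0\le s<s'\le s+h_K$. The event

$$\int_s^{s'}|u|^2dt\le q,\qquad \sup_{s\le t\le s'}\Big|\int_s^tu\,d\nu^*\Big|>\lambda^2\sqrt q$$

is negligible, uniformly in $u,q,s,s'$.

*Proof of Lemmas 4.2 and 4.3:* See Appendix II.

Part 2) allows the gain equations to be treated as if the innovation were a Wiener process.

**Lemma 4.4:** Outside a negligible event, the auxiliary system satisfies, for $t_0\le t\le\tau^*\wedge T$,

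$$|\Psi_k|\le C\lambda^2,\qquad |p_k-\bar P_k(\hat X)|+|\Pi_k-\partial\bar P_k(\hat X)|\le\varepsilon^\alpha .$$

*Proof:* See Appendix III.

## V. ASYMPTOTIC OPTIMALITY

### A. The Main Result

Let $z_t$ be the vector of normalized errors, with blocks $(X_t^k-\hat X_t^k)/h_k$.

**Theorem 5.1:** Consider the system (1.1) under A1–A3, and the algorithm (3.1)–(3.5). There is $\alpha>0$ such that the following holds for all small $\varepsilon$.

1) Outside a negligible event, $|z_t|\le C\lambda^3$ for $t_0\le t\le\tau\wedge T$, and $\tau\le T$ only if $\hat X_\tau$ is on the boundary of $D_0$.

2) Uniformly for $\lambda^4\varepsilon_K\le t\le T$, the event $\{t<\tau,\ |z_t|>\lambda/4\}$ is negligible, and

$$E\Big[1_{t<\tau}\big\|\operatorname{Law}(z_t\mid\mathcal Y_t)-N(0,\bar P(\hat X_t))\big\|_{TV}\Big]\le\varepsilon^\alpha. \tag{5.1}$$

3) For the same $t$,

$$E\Big[1_{t<\tau}\Big(\big|E[z_t\mid\mathcal Y_t]\big|^2+\big|E[z_tz_t^T\mid\mathcal Y_t]-\bar P(\hat X_t)\big|\Big)\Big]\le\varepsilon^\alpha. \tag{5.2}$$

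In particular, for each level $k$, both $E[1_{t<\tau}|X_t^k-\hat X_t^k|^2]$ and the infimum of this risk over all $\mathcal Y_t$-measurable estimates are equal to

$$\varepsilon^{2^{1-k}}\Big(E\big[1_{t<\tau}\operatorname{tr}\bar P_k(\hat X_t)\big]+O(\varepsilon^\alpha)\Big). \tag{5.3}$$

*Proof:* By the Cauchy–Schwarz inequality, for $1\le r\le R$,

$$P(|\xi_t^*|_\infty>r)\le E\|f_t\|\,\varphi(|\xi|_\infty>r)^{1/2}\le C\,E\|f_t\|\,e^{-r^2/4}. \tag{5.4}$$

For $r=R/2$ this is negligible, by Lemma 4.3. The drift and diffusion coefficients of $\xi^*$ are bounded by $\lambda^C/\varepsilon$. Hence, outside a negligible event, $\xi^*$ moves by less than one between consecutive points of a time grid of mesh $\varepsilon^3$. Applying (5.4) on this grid gives $|\xi_t^*|_\infty<R$ for all $t\le T$, outside a negligible event.

In that cube the auxiliary and the true equations agree. By Lemma 4.2 and pathwise uniqueness, the two systems coincide up to $\tau\wedge T$, outside a negligible event. Part 1) follows from (4.2) and Lemma 4.4. The tail bound in 2) follows from (4.2) and from (5.4) with $r=c\lambda$, since $E\|f_t\|\le2$ for $t\ge\lambda^4\varepsilon_K$.

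On $\{t<\tau\}$, the processes $Y$ and $\nu$ determine each other, given $\mathcal Y_{t_0}$. The quantity

$$E\big[1_{t<\tau}\|\operatorname{Law}(\xi_t\mid\mathcal Y_t)-\varphi\|_{TV}\big]$$

is a total variation distance on $\{t<\tau\}$. It compares the joint law of the data and $\xi_t$ with the product of the law of the data and $\varphi$. Passing to the auxiliary system therefore changes it by a negligible amount, so it is at most $\lambda^Ch_K$ by Lemma 4.3.

By (4.2) and Lemma 4.4, the map $\xi\mapsto z$ is within $\varepsilon^\alpha$, in $C^1(\mathcal C)$, of the linear map $\bar P(\hat X_t)^{1/2}$. The change of variables formula then gives (5.1), with a smaller $\alpha$.

For (5.2), truncate $z_t$ at $\lambda^4$. The truncated moments are controlled by (5.1), at the cost of a power of $\lambda$. The remaining part is negligible by 1) and the Cauchy–Schwarz inequality, since $\hat X_t\in D_0$ and $E|X_t|^4\le C$. Finally, $\{t<\tau\}\in\mathcal Y_t$, so the conditional mean minimizes the risk, and (5.3) follows from (5.2). ∎

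*Remark:* The proof shows that the probability of the exceptional event in A3 enters the probability bounds in 1) and 2) only as an additive term.

### B. An Example

Let the levels be scalar, and suppose that on $D$

$$dX^k=\sigma_k\,dW^k,\qquad \sigma_k=\exp(X^{k+1})\ \ (k<K),\qquad \sigma_K=1 .$$

Equations (2.2) and (2.3) reduce to

$$\bar P_k=\sigma_k/\sqrt{J_k},\qquad J_{k+1}=\tfrac12\sigma_k\sqrt{J_k}.$$

The optimal error variances of the first three levels are thus, to leading order,

$$\varepsilon\,\sigma_1,\qquad \varepsilon^{1/2}\,2^{1/2}\sigma_2\,\sigma_1^{-1/2},\qquad \varepsilon^{1/4}\,2^{3/4}\sigma_3\,\sigma_2^{-1/2}\sigma_1^{-1/4}.$$

The information rate $J_2/\varepsilon=\sigma_1/(2\varepsilon)$ for $\log\sigma_1$ agrees with the known bound for a constant volatility [7], [8]. The modified filter attains all these variances. By Section III-A, the ordinary EKF with a diagonal initial covariance never updates any level beyond the first.

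## VI. LARGE INITIAL UNCERTAINTY

Assumption A2 is local, and distant states may be indistinguishable. When this is excluded, A3 can be produced from the data.

**Theorem 6.1:** Assume A1 and A2. Suppose that for each $k<K$ the map $x^{\le k+1}\mapsto(x^{\le k},a_{\le k})$ is injective on the projection of $D$. Let $X_0$ have any distribution supported in a fixed compact subset of the interior of $D_0$. Then there are a time $t_1\le\varepsilon^\alpha$ and an estimate of $X_{t_1}$ that satisfies A3 at time $t_1$. The estimate is computed from the observations on $[0,t_1]$ and independent artificial noise. Hence Theorem 5.1 applies with the time origin moved to $t_1$.

*Proof:* All statements hold outside a negligible event. During a time $\varepsilon^\alpha$, the state stays at a fixed positive distance from the boundary of $D_0$.

We first construct a crude estimate. The average $(Y_t-Y_{t-\varepsilon})/\varepsilon$ is within $\varepsilon^{1/3}$ of $X_t^1$. Suppose that $X^{\le k}$ is estimated with error at most $\kappa$, a positive power of $\varepsilon$. Take increments of this estimate over steps of length $\kappa$, and form their realized covariance per unit time over a window of length $\kappa^{1/2}$. Its error as an estimate of $a_{\le k}(X_t)$ has three parts:

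- the estimation errors contribute at most $\lambda^C\kappa^{1/2}$;
- the Itô remainder in the squared increments contributes at most $\lambda^C\kappa^{1/4}$;
- the variation of $a(X)$ over the window contributes at most $\lambda^C\kappa^{1/4}$.

By A2, the map in the theorem is an injective immersion, so it has a Lipschitz inverse on compact sets. A best fit over $D_0$ therefore estimates $X^{\le k+1}$ within $\kappa^{1/5}$. After $K-1$ such steps we have an estimate in $D_0$ of the whole state, with error at most $\varepsilon^\gamma$ for some $0<\gamma<1/2$. The time used is a positive power of $\varepsilon$.

Let $\varepsilon'$ be the smallest number of the form $2^j\varepsilon$ that is at least $\varepsilon^{2\gamma}$. The crude estimate satisfies A3 for the noise level $\varepsilon'$. Add artificial noise to $Y$ to raise its noise level to $\varepsilon'$, and run the filter for this level during a time $\log^4(1/\varepsilon')\,\varepsilon'_K$. By parts 1) and 2) of Theorem 5.1, the resulting estimate satisfies A3 for the level $\varepsilon'/2$.

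Repeat this $j=O(\lambda)$ times. The exceptional probabilities add, by the remark after Theorem 5.1. The total time is at most a positive power of $\varepsilon$. The artificial noise is independent of $(X,Y)$, so it does not change the conditional distribution of the state given $Y$. ∎

## VII. CONCLUSIONS

For the systems considered here, the dependence of the Kalman gain on the slow modes carries, to leading order, all the information about them that is not obtained by regression on faster modes. The ordinary EKF omits this dependence. Restoring it at each level gives a filter whose Gaussian description of the state merges with the exact conditional distribution. Each further level replaces the optimal error by its square root in order of magnitude. This confirms Ljung's suggestion about slow modes for the class (1.1) under A1–A3.

The results have definite limits. They concern continuous time and elliptic diffusions, and they hold until the estimate leaves a compact set on which A2 is valid. They do not cover points where the ranks in Section II-A change, or coordinates that affect the observed levels only through the drift. The exponent $\alpha$ has not been optimized.

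## APPENDIX I
## PROOF OF LEMMA 4.1

*Orders of magnitude.* Equation (4.1) gives

$$\eta_k=h_k(s_k\xi_k+\Psi_k\eta_{k+1}). \tag{A.1}$$

By downward induction, $\eta_k\in h_k\mathcal O$, $s_k$ and $\eta_{k+1}$ depend only on $Z$ and $\xi_{>k}$, and $\partial_j\eta\in h_j\mathcal O$. Since $\lambda^Ch_K\to0$, the implicit function theorem determines $x$. Put $e=x-\hat X=\Lambda(x)^{-1}\eta$. As $\Lambda^{-1}$ is unit lower triangular,

$$e_k\in h_k\mathcal O,\qquad e_k-\eta_k\in h_{k-1}\mathcal O,\qquad \partial_jx\in h_j\mathcal O,$$

with $e_1=\eta_1$. Together with (A.1) and $h_{k-1}=h_k^2$, this proves (4.2).

Call a function of $(Z,x,\eta)$ *regular* if it and each of its derivatives in $(x,\eta)$ is bounded by some $\lambda^C$. For a regular $u$ we have $\partial_ju\in h_j\mathcal O$. Hence $u\in\mathcal O_k$ for all $k$. If in addition $u\in h_k\mathcal O$, then $u\in h_k\mathcal O_k$.

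By A2, $\beta_k$ and $Q_k$ depend only on $x^{\le k+1}$. Put $\hat Q_k=Q_k(\hat X)+\partial_{\eta_{k+1}}Q_k(\hat X)$. Taylor's formula and $h_{k+1}^2=h_k$ give

$$\beta_k(x)-\beta_k(\hat X)-\partial_{\eta_{k+1}}\beta_k(\hat X)\in h_k\mathcal O_k,\qquad Q_k(x)-\hat Q_k\in h_k\mathcal O. \tag{A.2}$$

Define

$$\Sigma_k^\circ=h_k^{-1}s_k^{-1}\hat Q_k^{1/2},\qquad \Gamma_k^\circ=-h_k^{-1}s_k\Theta_k^T .$$

*The innovation.* Put $U_k=\varepsilon_k^{-1}\Theta_k\eta_k$ and $U_{K+1}=0$. By (A.1) and $h_k=\varepsilon_{k+1}$, we have $U_k=H_k+U_{k+1}$. Hence $U_{k+1}=\sum_{j>k}H_j$, and $d\nu=U_1dt+dB=H\,dt+dB$.

*The dynamics.* While $X\in D$, define $W'$ by $\Lambda\sigma\,dW=\operatorname{diag}(Q_k^{1/2})\,dW'$. By Lévy's theorem it is a Wiener process, which we continue independently afterwards. Itô's formula and (3.1) give

$$d\eta_k=Q_k(X)^{1/2}dW_k'-p_k\Theta_k^Td\nu+\big(\beta_k(X)-\beta_k(\hat X)\big)G_{<k}\,d\nu+h_k\mathcal O\,dW'+\mathcal O\,dt .$$

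All the coefficients here are regular. By (3.4),

$$h_k(d\Psi_k)\eta_{k+1}=-p_k\Theta_k^TU_{k+1}\,dt+N_k[\eta_{k+1}]\,d\nu .$$

Let $r_k=\eta_k-h_k\Psi_k\eta_{k+1}=h_ks_k\xi_k$. Subtract the last two equations, and use (3.5) and (A.2). The result is

$$dr_k=\hat Q_k^{1/2}dW_k'-s_k^2\Theta_k^T(d\nu-U_{k+1}dt)+h_k\mathcal O_k\,d\nu+h_k\mathcal O\,dW'+\mathcal O\,dt. \tag{A.3}$$

The remainders include $h_k\Psi_k\,d\eta_{k+1}$, the covariation of $h_k\Psi_k$ with $\eta_{k+1}$, and the drift $\Pi_k[\eta_{k+1}]\Theta_k^TU_{k+1}$. The last of these is in $\mathcal O$ because $U_{k+1}\in h_{k+1}^{-1}\mathcal O$.

Next, (3.2) and (3.3) give

$$d(s_k^2)=\varepsilon_k^{-1}\big(\hat Q_k-s_k^2\Theta_k^T\Theta_ks_k^2\big)dt+\mathcal O_k\,d\nu+\mathcal O\,dW'+h_k^{-1}\mathcal O\,dt. \tag{A.4}$$

The remainders come from $\Pi_k[d\eta_{k+1}]$ and from the term quadratic in $\Pi_k[\eta_{k+1}]$. The latter is of order $\varepsilon_k^{-1}h_{k+1}^2=h_k^{-1}$.

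Let $\dot s_k$ be the symmetric matrix for which $s_k\dot s_k+\dot s_ks_k$ equals the displayed leading drift in (A.4). Then

$$s_k^{-1}\dot s_k+\dot s_ks_k^{-1}=\Sigma_k^\circ\Sigma_k^{\circ T}-\Gamma_k^\circ\Gamma_k^{\circ T}.$$

Let $A_k$ be the antisymmetric part of $s_k^{-1}\dot s_k$. It depends only on $Z$ and $\xi_{>k}$.

Apply Itô's formula to $\xi_k=h_k^{-1}s_k^{-1}r_k$, using (A.3) and (A.4). The second-order terms lie in $h_k^{-1}\mathcal O$, and we obtain (4.3) and (4.4). The lower bound on $\Sigma_k^\circ\Sigma_k^{\circ T}$ holds because $s_k$ and $\hat Q_k$ are uniformly bounded and uniformly positive definite. ∎

## APPENDIX II
## PROOF OF LEMMAS 4.2 AND 4.3

### A. The Initial Density

Let $E_0$ be the event that the bounds in A3 hold and that $|X_t-X_0|\le\lambda\varepsilon$ on $[0,t_0]$. Its complement is negligible. Let $S\subset\mathbb R^n$ be a $\mathcal Y_{t_0}$-measurable random set of volume at most $e^{-\lambda^2}$. We claim that $P(E_0,\,X_{t_0}\in S)$ is negligible.

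Two changes leave the event $E_0$ and the paths on it unaffected. First, modify $b$ and $a$ outside a neighborhood of $D_0$ so that they are smooth with bounded derivatives, bounded, and uniformly elliptic. The transition density over the time $t_0=\varepsilon^2$ is then at most $C\varepsilon^{-n}$ [19]. Second, replace the observation drift by $X_0^1$ plus the increment $X_t^1-X_0^1$ truncated at $\lambda\varepsilon$.

Now remove this increment by Girsanov's theorem. The likelihood ratio has a bounded second moment. Under the new measure, $S$ is independent of $W$ given $(X_0,\mathcal Y_0)$. The Cauchy–Schwarz inequality gives

$$P(E_0,\,X_{t_0}\in S)\le C(\varepsilon^{-n}e^{-\lambda^2})^{1/2},$$

which proves the claim.

Consider the kernel $P(E_0,\,X_{t_0}\in dx\mid\mathcal Y_{t_0})$. Take for $S$ the set where its density exceeds $e^{\lambda^2}$, together with a null set carrying its singular part. On $E_0\cap\{X_{t_0}\notin S\}$ put $\xi_{t_0}^*=\xi_{t_0}$. Elsewhere, draw $\xi_{t_0}^*$ independently and uniformly from the unit cube. The resulting conditional density is at most $Ce^{\lambda^2}$ and is supported in $|\xi|\le C\lambda$. There $\varphi\ge e^{-C\lambda^2}$, and Lemma 4.2 follows. ∎

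### B. Near Invariance of $\varphi$

We omit the stars. Composition with $\omega$ preserves the bounds and the dependence properties in Lemma 4.1. For fixed $Z\in\mathcal Z$, the generator of $\xi$ is

$$\mathcal Au=(F+\Gamma H)\cdot\nabla u+\tfrac12(\Sigma\Sigma^T+\Gamma\Gamma^T):\nabla^2u .$$

We show that

$$g:=H+\Gamma^T\omega-\operatorname{div}\Gamma\in\mathcal O, \tag{B.1}$$

where the divergence is taken column by column, and that for all test functions $u$

$$\int\mathcal Au\,\varphi=\sum_k\int V_k\cdot\partial_ku\,\varphi\qquad\text{with }V_k\in h_k^{-1}\mathcal O. \tag{B.2}$$

Since $H+\Gamma^{\circ T}\omega=0$ and $\Gamma_k^\circ$ does not depend on $\xi_k$, only $\tilde\Gamma$ contributes to $g$. This proves (B.1).

For (B.2), first omit all terms with a tilde. Put $M_k=\frac12(\Sigma_k^\circ\Sigma_k^{\circ T}+\Gamma_k^\circ\Gamma_k^{\circ T})$ and $M_{kj}=\Gamma_k^\circ\Gamma_j^{\circ T}$. By (4.4), the generator becomes

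$$\sum_k\big[M_k:\partial_k^2u-((M_k+A_k)\omega_k)\cdot\partial_ku\big]+\sum_{j<k}\big[M_{kj}:\partial_k\partial_ju-(M_{kj}\omega_j)\cdot\partial_ku\big].$$

Each bracket has integral zero against $\varphi$. For the first, integrate by parts in $\xi_k$; the matrices do not depend on $\xi_k$, and $A_k$ is antisymmetric. For the second, integrate by parts in $\xi_j$, on which $M_{kj}$ does not depend.

The terms with a tilde are of three kinds.

1) The second-order terms are $M:\partial_k\partial_ju$ with $j\le k$ and $M\in h_j^{-1}\mathcal O$. Integration by parts in $\xi_k$ leaves $\partial_ju$ with a coefficient in $h_j^{-1}\mathcal O$.

2) The drifts $\tilde F_k$, and $\tilde\Gamma_kH_j$ for $j\ge k$, are already in $h_k^{-1}\mathcal O$.

3) For $j<k$, the drift $\tilde\Gamma_kH_j$ equals $-M\omega_j$ with $M=\tilde\Gamma_k\Gamma_j^{\circ T}\in h_j^{-1}\mathcal O$. Integration by parts in $\xi_j$ gives a term of kind 1), and a multiple of $\partial_ku$ whose coefficient is formed from $\partial_jM$. Since $\tilde\Gamma_k\in\mathcal O_k$, this coefficient lies in $(h_j/h_k)h_j^{-1}\mathcal O=h_k^{-1}\mathcal O$.

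This proves (B.2).

### C. The Energy Estimate

We use the standard $L^2$ theory of the Zakai equation [15], [16]. Suppose that the coefficients in (4.3) are predictable with respect to the observations and bounded together with their $\xi$-derivatives. Suppose also that $\Sigma\Sigma^T$ is uniformly positive definite and that the initial density is square integrable. Then the unnormalized conditional density exists, it is the unique variational solution of the Zakai equation, and Itô's formula holds for its squared norm.

These hypotheses hold for the auxiliary system at each fixed small $\varepsilon$. The same theory applies after multiplying the density by $\varphi^{-1/2}$, since $\log\varphi$ has bounded derivatives. For the use of Poincaré inequalities with such norms in filter stability, see [17].

Fix $s\ge t_0$. Let $E^s$ denote conditional expectation given $\mathcal Y_s^*$ under the reference measure that makes $\nu$ a Wiener process after time $s$. Let $w_t\varphi$ be the unnormalized density, with $w_s=f_s$. Then $m_t=\int w_t\varphi$ is the likelihood ratio of the observations, and $f_t=w_t/m_t$. The Zakai equation is

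$$d\!\int uw\,\varphi=\int(\mathcal Au)w\,\varphi\,dt+\int(uH+\Gamma^T\nabla u)\,w\,\varphi\cdot d\nu .$$

After integration by parts, the coefficient of $d\nu$ in $dw$ is $gw-\Gamma^T\nabla w$. Also,

$$2w\mathcal Aw=\mathcal A(w^2)-|\Sigma^T\nabla w|^2-|\Gamma^T\nabla w|^2 .$$

By (B.2), the drift of $\|w\|^2$ is therefore

$$-\|\Sigma^T\nabla w\|^2+2\sum_k\int w\,(V_k-\Gamma_kg)\cdot\partial_kw\,\varphi+\|gw\|^2. \tag{B.3}$$

By Lemma 4.1, $\operatorname{diag}(h_k)\Sigma$ has a uniformly bounded inverse. Hence

$$\|\Sigma^T\nabla w\|^2\ge c\sum_kh_k^{-2}\|\partial_kw\|^2 .$$

Since $|V_k-\Gamma_kg|\le\lambda^C/h_k$, the expression (B.3) is at most

$$-c\sum_kh_k^{-2}\|\partial_kw\|^2+\lambda^C\|w\|^2 .$$

The density $\varphi$ is a product of log-concave densities with bounded variances, so its Poincaré constant is bounded [18]. The drift is thus at most $-c\,\varepsilon_K^{-1}\|w-m\|^2+\lambda^C\|w\|^2$.

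For $0\le t-s\le h_K$, Gronwall's lemma first gives

$$E^sm_t^2\le E^s\|w_t\|^2\le2\|f_s\|^2. \tag{B.4}$$

Now $\|w\|^2=m^2+\|w-m\|^2$, and $E^sm_t^2$ is nondecreasing because $m$ is a martingale. A second application of Gronwall's lemma gives

$$E^s\|w_t-m_t\|^2\le e^{-c(t-s)/\varepsilon_K}\|f_s-1\|^2+\lambda^C\varepsilon_K\|f_s\|^2 .$$

By Bayes' formula, $E[\|f_t-1\|\mid\mathcal Y_s^*]=E^s\|w_t-m_t\|$. With $\delta(t)=E\|f_t-1\|$, we conclude that

$$\delta(t)\le e^{-c(t-s)/\varepsilon_K}\delta(s)+\lambda^Ch_K\big(1+\delta(s)\big).$$

For $t-s$ equal to a large constant times $\varepsilon_K$, this gives $\delta(t)\le\frac12\delta(s)+\lambda^Ch_K$. Iterating from $\delta(t_0)\le e^{C\lambda^2}$ proves part 1) of Lemma 4.3.

Under the reference measure, the exponential martingale inequality bounds the conditional probability of the event in part 2) by $Ce^{-c\lambda^4}$. By (B.4) and the Cauchy–Schwarz inequality, its true probability is at most $C\,E\|f_s\|\,e^{-c\lambda^4/2}$. This is negligible by part 1). ∎

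## APPENDIX III
## PROOF OF LEMMA 4.4

We work on $[t_0,\tau^*\wedge T]$ and omit the stars. Lemma 4.3, part 2), is applied to finitely many types of integrands, on intervals with endpoints on a grid of mesh $\varepsilon^2$. There are only polynomially many exceptional events, so their union is negligible. We discard it.

On $\mathcal Z$, the matrices $G$, $\Theta_k$ and $N_k$ are bounded by $\lambda^C$. Hence $\hat X$ changes by at most $\lambda^C\sqrt\ell$ on an interval of length $\ell\in[\varepsilon^2,h_K]$. If $\ell\le\varepsilon_k$, then $p_k$, $\Pi_k$ and $\Psi_k$ change by at most $\lambda^C\sqrt{\ell/\varepsilon_k}$.

Call a process *$k$-small* if it is bounded by $\lambda^C$ and, for some $\alpha>0$, its integral over every interval of length at most $\varepsilon_k$ is bounded by $\varepsilon^\alpha\varepsilon_k$. We use three facts.

- A process that is uniformly $O(\varepsilon^\alpha)$ is $k$-small.
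- A $k$-small process is $(k+1)$-small.
- A $k$-small process remains so when multiplied by $p_k$, $\Pi_k$, $\Psi_k$ or a smooth function of $\hat X$.

For the third fact, cut the interval into pieces of length $\varepsilon^{\alpha/2}\varepsilon_k$ and freeze the multiplier on each piece. The integral is then at most $\lambda^C(\varepsilon^{\alpha/4}+\varepsilon^{\alpha/2})\varepsilon_k$.

We prove by induction on $k$ that

$$\Theta_j^T\Theta_l-\delta_{jl}J_j(\hat X)\quad\text{is $k$-small for all }j,l\le k, \tag{C.1}$$

and that the bounds of the lemma hold at level $k$. For $k=1$, (C.1) is trivial. Assume (C.1) for $k$, and the bounds of the lemma at the lower levels.

*Step 1.* Up to $k$-small terms, we may replace $\Theta_k^T\Theta_k$ by $J_k(\hat X)$ in (3.2) and (3.3). For frozen $\hat X$, the resulting differential equations have the equilibrium $(\bar P_k,\partial\bar P_k)$, because $J_k$ does not depend on $x^{k+1}$. Their linearization is block triangular, with diagonal blocks

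$$\Delta\mapsto-(\Delta J_k\bar P_k+\bar P_kJ_k\Delta)/\varepsilon_k .$$

The equilibrium is therefore locally exponentially stable, uniformly over $D_0$. Choose a constant $L$ so that the frozen flow halves small deviations in the time $L\varepsilon_k$. On such an interval, Gronwall's lemma shows that the actual solution is within $\varepsilon^\alpha$ of the frozen flow. The equilibrium moves by at most $\lambda^Ch_k$. Since the initial deviation is zero, iteration gives the required bound on $p_k$ and $\Pi_k$. For $k=K$ the proof ends here.

*Step 2.* Fix a unit vector $v$, and put $y=\Psi_kv$ and $N=N_k[v]$. The gain is $G=\Lambda^{-1}\operatorname{col}(p_j\Theta_j^T)$. Replace $p_j$ by $\bar P_j$ for $j<k$, and $\Pi_k$ by $\partial\bar P_k$. By (C.1) and (2.2), both $G_{<k}G_{<k}^T-a_{<k}$ and $G_{<k}\Theta_k$ are $k$-small. Hence

$$NN^T-S_k[v]\quad\text{is $k$-small.} \tag{C.2}$$

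Equation (3.4) becomes

$$\varepsilon_k\,dy=(-\bar P_kJ_ky+\zeta)\,dt+h_kN\,d\nu, \tag{C.3}$$

with $\zeta$ $k$-small. By (C.2), $h_k^{-1}\int N\,d\nu$ has bounded quadratic variation on intervals of length $L\varepsilon_k$. By Lemma 4.3 it is at most $C\lambda^2$ there. The comparison argument of Step 1, applied to the stable linear equation (C.3), gives $|y|\le C\lambda^2$.

*Step 3.* Integrate (C.3) over an interval of length at most $\varepsilon_{k+1}$. The left side and the stochastic integral are together at most $\lambda^Ch_{k+1}\varepsilon_{k+1}$. Hence $J_k\Psi_k$ is $(k+1)$-small.

On the same interval, apply Itô's formula to $\varepsilon_ky^T\bar P_k^{-1}y$, with $\bar P_k$ frozen at the initial grid point. The boundary terms, the stochastic integral and the error from freezing are again at most $\lambda^Ch_{k+1}\varepsilon_{k+1}$. By (C.2) and (C.3), the drift is

$$-2y^TJ_ky+\operatorname{tr}\big(\bar P_k^{-1}S_k[v]\big)$$

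up to $k$-small terms. By (2.3) and polarization, $\Psi_k^TJ_k\Psi_k-J_{k+1}$ is $(k+1)$-small.

Finally, $\Theta_{k+1}=\Theta_k\Psi_k$. Up to $k$-small terms, (C.1) gives

$$\Theta_j^T\Theta_{k+1}=\delta_{jk}J_k\Psi_k\quad(j\le k),\qquad \Theta_{k+1}^T\Theta_{k+1}=\Psi_k^TJ_k\Psi_k .$$

Thus (C.1) holds for $k+1$, which completes the induction. ∎
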